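# MultiRank Beyond the Product Form: Sharp Limits on Unique Co-Ranking in Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiRank scores objects and relations by replacing two joint distributions of a random walk with products of their marginals. Its authors asked when the scores are unique, and what other forms of these distributions would give. We call a *closure* any rule that builds the two distributions from the scores and the two corresponding two-way tables of the data. It is *well-posed* at a damping factor $\alpha\in(0,1]$ if the scores exist and are unique for all positive data tensors and all positive teleportation vectors. We prove that (i) a well-posed closure exists if and only if $\alpha\le(\sqrt5-1)/2$ or $\alpha=1$, with no regularity assumption; (ii) the value $\alpha=1$ is lost for closures that ignore the tables, and the range is $\alpha\le1/2$ or $\alpha=1$ for *consistent* closures, which use one rule for both distributions and are unaffected by splitting an object into copies; and (iii) at $\alpha=1$, every continuous, consistent and well-posed closure returns the PageRank of the graph in which all relations are merged.

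**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval

**General Terms:** Theory

**Keywords:** Co-ranking, transition probability tensors, couplings, uniqueness, impossibility theorem

## 1. INTRODUCTION

Ranking by a stationary distribution is a basic tool of information retrieval. PageRank [14] comes with the guarantee that this distribution is unique for every irreducible graph. When objects are linked by several relations, one would like to rank the relations too, let the two rankings reinforce each other, and keep the guarantee.

Ng, Li and Ye [13] proposed MultiRank for this purpose. Their balance equations contain two unknown joint distributions, which they replace by products of marginals. They prove uniqueness under a hypothesis on a Jacobian matrix, and leave open when that hypothesis holds. The first problem in their concluding remarks is to use other forms for the joint distributions and analyze the resulting equations.

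For related tensor equations, the product form is known to produce several solutions [5, 9]. One may therefore hope that a better model of dependence, such as a copula or a coupling fitted to the data, restores the guarantee of PageRank. In this paper we determine how far this hope can be realized. We allow every rule, or *closure*, that computes the joint distributions from the scores and from the empirical tables of the same two pairs of variables. We require a unique solution for all positive data and all positive teleportation vectors.

Our contribution has three parts.

(i) We find all damping factors at which some closure meets this requirement. Between $(\sqrt5-1)/2\approx0.618$ and $1$ none does, not even a discontinuous one. This interval contains the customary value $0.85$.

(ii) We find the corresponding ranges for two natural classes, defined in Section 3. Among closures that use one rule and respect the splitting of objects, none improves on the product form for $\alpha<1$. Table 1 gives the classification.

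(iii) In the undamped setting of [13], we prove a rigidity theorem for the continuous closures in that class. Either PageRank on the merged graph is a solution for all positive data, or any finitely many prescribed top lists occur as solutions for a single data set. Within this class, guaranteed uniqueness thus forces the very baseline that MultiRank was designed to improve.

| Class of closures | Some member is well-posed exactly when | Theorems |
|---|---|---|
| all | $\alpha\le(\sqrt5-1)/2$ or $\alpha=1$ | 1, 2 |
| consistent | $\alpha\le1/2$ or $\alpha=1$ | 1, 3 |
| oblivious | $\alpha\le(\sqrt5-1)/2$ | 1, 2, 4 |

Table 1: The classification for $0<\alpha\le1$.

Section 2 fixes notation. Section 3 defines closures and gives the well-posed ones. Section 4 proves the impossibility and rigidity theorems. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2. PRELIMINARY

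There are $m$ objects and $n$ relations. The entry $a_{ikj}$ of the tensor $\mathcal A$ is the weight of the link from object $k$ to object $i$ through relation $j$. All data tensors below are positive, hence irreducible in the sense of [13]. The transition probability tensors $\mathcal O$ and $\mathcal R$ are unchanged when all links leaving $k$ are rescaled, so we assume $\sum_{i,j}a_{ikj}=1$ for each $k$. Put

$$K_{kj}=\sum_i a_{ikj},\qquad G_{ki}=\sum_j a_{ikj},\qquad o_{ikj}=\frac{a_{ikj}}{K_{kj}},\qquad r_{ikj}=\frac{a_{ikj}}{G_{ki}}. \tag{1}$$

We call the row-stochastic matrices $K$ and $G$ the *tables* of $\mathcal A$. We say that $\mathcal O$ sends the pair $(k,j)$ to $i$ with probability $o_{ikj}$, and that $\mathcal R$ sends $(k,i)$ to $j$ with probability $r_{ikj}$. For matrices $C$ and $D$, let

$$(\mathcal OC)_i=\sum_{k,j}o_{ikj}C_{kj},\qquad (\mathcal RD)_j=\sum_{k,i}r_{ikj}D_{ki}.$$

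Vectors are rows, inequalities are entrywise, and $\|\cdot\|$ is the entrywise 1-norm. For an index set $S$, we write $x(S)$ or $C(S)$ for the sum of the entries in $S$. A *coupling* of $x$ and $y$ is a nonnegative matrix with row sums $x$ and column sums $y$. An example is $x\otimes y=(x_ky_j)$.

The matrix $G$ describes the walk on the graph with all relations merged. The *aggregated PageRank* is the pair $(x,xK)$, where $x$ is the unique probability vector with $x=xG$.

## 3. THE PROPOSED FRAMEWORK

**DEFINITION 1.** *A closure assigns, in every size, to positive probability vectors $x,y$ and positive tables $K,G$ a coupling $C$ of $x$ and $y$ and a coupling $D$ of $x$ and $x$.*

Here $C$ models the joint law of the current object and the relation, and $D$ that of the current and the next object. Given $\alpha\in(0,1]$ and positive probability vectors $v,w$, a *solution* is a pair of positive probability vectors satisfying

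$$x=\alpha\,\mathcal OC+(1-\alpha)v,\qquad y=\alpha\,\mathcal RD+(1-\alpha)w. \tag{2}$$

A closure is *well-posed at $\alpha$* if (2) has exactly one solution for all positive $\mathcal A,v,w$ of all sizes. The closure may be tailored to $\alpha$, but it does not depend on $v,w$. MultiRank is the case $\alpha=1$ of the *product closure* $C=x\otimes y$, $D=x\otimes x$.

**DEFINITION 2.** *A closure is oblivious if it does not depend on $K,G$. It is consistent if $C=\Gamma(x,y;K)$ and $D=\Gamma(x,x;G)$ for a single coupling rule $\Gamma$ with the following property. Suppose that $\varphi$ maps the objects onto a set of types, and $K_{kj}=\bar K_{\varphi(k)j}$. Let $\bar x$ list the total scores of the types. Then*

$$\Gamma(x,z;K)_{kj}=\frac{x_k}{\bar x_{\varphi(k)}}\,\Gamma(\bar x,z;\bar K)_{\varphi(k)j}. \tag{3}$$

*A consistent closure is continuous if $\Gamma(x,z;K)$ is continuous in $(x,z)$ for each $K$.*

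Every fixed copula gives an oblivious closure. Condition (3) says that splitting an object into copies with the same empirical row merely splits its row of the coupling. The product closure has all three properties.

We need two further examples. The *diagonal closure* $C=x\otimes y$, $D=\operatorname{diag}(x)$ is oblivious. The second uses Sinkhorn's theorem [16]: for positive $K$ and positive probability vectors $x,z$, there is exactly one coupling of $x$ and $z$ of the form $(u_kK_{kj}s_j)$ with $u,s>0$. Taking it as $\Gamma(x,z;K)$ defines the *entropic closure*.

The entropic closure is consistent, because the right side of (3) has the required form and marginals. It is also continuous. Indeed, a limit of such couplings, divided entrywise by $K$, still has rank one, and it is positive when its marginals are.

**THEOREM 1.** *The product closure is well-posed for $\alpha\le1/2$, and the diagonal closure for $\alpha\le(\sqrt5-1)/2$. The entropic closure is well-posed at $\alpha=1$, and its solution is the aggregated PageRank.*

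PROOF. For the first two closures, Brouwer's theorem gives a fixed point, which is positive because $\mathcal O$ and $\mathcal R$ are. For uniqueness we argue as in [9]. Two solutions satisfy
$$\|y-y'\|\le\alpha\|D-D'\|\le b\alpha\|x-x'\|,$$
where $b=2$ for the product closure and $b=1$ for the diagonal closure. A positive stochastic map strictly contracts nonzero vectors of sum zero. So $x\ne x'$ would give
$$\|x-x'\|<\alpha\|C-C'\|\le\alpha(1+b\alpha)\|x-x'\|,$$
which is impossible in the stated ranges.

For the entropic closure, the aggregated PageRank has $C=\operatorname{diag}(x)K$ and $D=\operatorname{diag}(x)G$, and it solves (2) by (1). Conversely, take a solution, with $C_{kj}=u_kK_{kj}s_j$ and $D_{ki}=u'_kG_{ki}t_i$. By (2), the arrays $p=(a_{ikj}u_ks_j)$ and $q=(a_{ikj}u'_kt_i)$ both have one-index marginals $x,x,y$.

Since $\log(p/q)$ is a sum of functions of one index, $\sum(p-q)\log(p/q)=0$. Hence $p=q$; this is the standard uniqueness argument for entropy projections [6]. It follows that $s$ is constant and $C=\operatorname{diag}(x)K$. Thus $y=xK$ and $x=\mathcal OC=xG$. □

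### 3.1 The Algorithm

In the first two cases of Theorem 1, the solution is found by iterating
$$y\leftarrow\alpha\mathcal RD+(1-\alpha)w,\qquad x\leftarrow\alpha\mathcal O(x\otimes y)+(1-\alpha)v.$$
By the estimates above, each round multiplies the error in $x$ by at most $\alpha(1+b\alpha)(1-m\min o_{ikj})<1$. In the third case, the power method for $G$ suffices. The diagonal closure reads only the entries $r_{kkj}$ of $\mathcal R$, so its role is to show that the threshold is attained.

## 4. THEORETICAL ANALYSIS

Two difficulties arise in defeating an arbitrary closure. The tensors $\mathcal O$ and $\mathcal R$ must come from the same data, whose tables the closure sees. The closure also sees the scores, and can react to any structure visible in them. We give one lemma for each difficulty.

For each $k$, choose a *top object* $d_k$, a *top relation* $e_k$, and integer *heights* $h_k$ for all other objects and relations. Consider stochastic tensors $\mathcal O$ and $\mathcal R$ that need not come from common data. We call them *ascending* if, respectively,

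- $o_{ikj}>0$ implies that $i=d_k$, or that $j\ne e_k$ and $h_k(i)>h_k(j)$;
- $r_{ikj}>0$ implies that $j=e_k$, or that $i\ne d_k$ and $h_k(j)>h_k(i)$.

**LEMMA 1.** *For every $\eta>0$ there are positive tables $K,G$ such that every ascending pair is entrywise within $\eta$ of the pair (1) of some positive tensor with these tables. Row $k$ of the tables depends on $k$ only through $d_k,e_k,h_k$.*

PROOF. Fix $k$ and omit it from the notation. Let $H$ be an integer above all heights, and let $t>0$ be small. For non-top $i,j$, put $G_i=t^{2(H-h(i))}$ and $K_j=t^{2(H-h(j))}$. The top entries complete the sums to 1. For non-top $i,j$, define
$$a_{ij}=(1-t)(o_{ij}K_j+r_{ij}G_i)+t^2\min(G_i,K_j).$$
If $o_{ij}>0$ then $K_j\le t^2G_i$, and if $r_{ij}>0$ then $G_i\le t^2K_j$. Hence, uniformly over ascending pairs,
$$a_{ij}/K_j=(1-t)o_{ij}+O(t^2),\qquad a_{ij}/G_i=(1-t)r_{ij}+O(t^2).$$
The partial column and row sums are therefore strictly below $K_j$ and $G_i$. Complete them by positive entries $a_{dj}$ and $a_{ie}$, and let $a_{de}=1-O(t^2)$ complete the total to 1.

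The non-top columns and rows now give the desired conditional distributions up to $O(t)$. The top column and row give the point masses at $d$ and $e$ up to $O(t^2)$, as required. □

The next lemma attaches labels from $\Sigma=\{+,0,-\}$ to objects. The labels determine how two score vectors differ, yet neither vector reveals them.

**LEMMA 2.** *Fix masses $p_l>0$ and positive distributions $\xi_l,\xi'_l$ on $\Sigma$, for $1\le l\le L$. Fix finitely many extra objects, each with a positive unprimed and a positive primed score. Fix positive relation scores $y,y'$ with the matching totals. For every $\kappa>0$ there are $N$ and $\mu>0$ with the following property.*

*Add blocks $B_1,\dots,B_L$ of $N$ objects each. Let $x\mapsto C$ and $x'\mapsto C'$ be arbitrary maps that couple $x$ with $y$ and $x'$ with $y'$. Then there are $x,x'$ extending the extra scores, and partitions of the blocks into classes $B_l^\sigma$, $\sigma\in\Sigma$, such that:*

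*(a) $x(B_l)=x'(B_l)=p_l$, all scores in the blocks lie in $[\mu,\kappa]$, and $x'_k/x_k$ is constant on each class;*

*(b) $|C(B_l^\sigma\times j)-\xi_l(\sigma)C(B_l\times j)|\le\kappa$ for all $l,\sigma,j$, and the same holds for $C'$ and $\xi'_l$.*

PROOF. Work in one block and omit $l$. For $t\in\mathbb Z^\Sigma$, let
$$W(t)=\prod_\sigma\bigl(\xi'(\sigma)/\xi(\sigma)\bigr)^{t_\sigma}.$$
Independently for every object $k$, draw $t_k\in\{1,\dots,H\}^\Sigma$ with probability $1/(ZW(t_k))$, where $Z$ normalizes. Draw its label $\sigma_k$ independently from $\xi$. Obtain $t'_k$ by adding 1 to coordinate $\sigma_k$ of $t_k$.

Let $x_k$ and $x'_k$ be proportional to $W(t_k)$ and $W(t'_k)$, each with block total $p$. For fixed $H$, all these scores lie between two positive constants times $1/N$. So (a) holds for large $N$.

Given all the $t_k$ in all blocks, $C$ is fixed and the labels are independent with law $\xi$. The difference in (b) then has mean zero and variance at most $\sum x_k^2=O(1/N)$.

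Call $k$ *inner* if $t'_k\in\{2,\dots,H\}^\Sigma$. For such a value $t'$,
$$\operatorname{Prob}[t'_k=t',\ \sigma_k=\sigma]=\xi'(\sigma)/(ZW(t')).$$
Given all the $t'_k$, the matrix $C'$ is fixed and the inner objects therefore have independent labels with law $\xi'$. The same variance bound applies to them.

Finally, $W(t'_k)$ has mean $H^3/Z$, of which inner values contribute $(H-1)^3/Z$. By the law of large numbers, the other objects have total $x'$-score at most $4p/H$ with probability tending to 1. Choose $H$ large and then $N$ large. All of (b) holds with positive probability, and the bounds do not depend on the two maps. □

We now prove the main impossibility theorem. A label on the current object can reach a later object directly, surviving with probability $\alpha$. It can also travel through a relation, surviving with probability $\alpha^2$. A closure could waste one route by making the two carriers coincide, but Lemma 2 prevents this. A bias in the labels can thus sustain itself once $\alpha+\alpha^2>1$.

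**THEOREM 2.** *Let $(\sqrt5-1)/2<\alpha<1$. For every closure there are positive $\mathcal A,v,w$ for which (2) has at least two solutions.*

PROOF. It suffices to find $\mathcal A$ and distinct positive pairs $(x,y)$, $(x',y')$ whose couplings satisfy

$$\alpha\mathcal O(C-C')=x-x',\quad \alpha\mathcal R(D-D')=y-y',\quad \alpha\mathcal OC<x,\quad \alpha\mathcal RD<y. \tag{4}$$

Then $v=(x-\alpha\mathcal OC)/(1-\alpha)$ and $w=(y-\alpha\mathcal RD)/(1-\alpha)$ serve both pairs. Extending the closure homogeneously, we may let the four vectors have any common total.

*Step 1: the scores.* Since $\alpha<1<\alpha+\alpha^2$, we can fix $\varepsilon>0$ with
$$1-4\varepsilon>\alpha,\qquad \alpha(1+10\varepsilon)<1-2\varepsilon,\qquad \alpha(1+\alpha-6\varepsilon)>1.$$
Put
$$\lambda=1-\varepsilon,\quad \gamma=1-4\varepsilon,\quad p_l=\varepsilon\lambda^{l-1},\quad \beta=\lambda^L,\quad M=4/(1-\alpha).$$
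We choose positive numbers $c,\delta,\beta,\tau,\kappa,\rho,\eta$ in this order, each sufficiently small in terms of its predecessors. Choosing $\beta$ means choosing $L$. The numbers $N,\mu$ of Lemma 2, and hence $m$, are fixed before $\rho$. Constants in $O(\cdot)$ depend only on $\alpha,\varepsilon$. The symbol $o(1)$ denotes errors that tend to zero with $\tau$ and $\kappa$, uniformly in the later choices.

The objects are blocks $B_1,\dots,B_L$ and four unlabelled extras $b,b',d^*,d$. Let
$$\xi_l(+)=\varepsilon,\qquad \xi_l(-)=\delta_l\varepsilon,\qquad \delta_1=(1+c)\delta,\qquad \delta_l=\delta\ \ (l\ge2).$$
The $x$-scores of $b,b',d^*,d$ are $\beta$, $\delta\beta$, $(1+\alpha)\beta/2$ and $M\beta$. The relations are $j_0$, $e$, and $[l,\sigma]$ for $1\le l\le L$ and $\sigma\in\Sigma$.

Let $\mathcal R^\circ$ send $(k,i)$ to $[l,\sigma]$ if $i\in B_l^\sigma$, and to $e$ if $i$ is extra. There is one exception: for $i\in B_1$, with probability $\tau$ it instead picks a uniformly random relation other than $j_0$. Let $z$ be the image under this rule of the nominal class masses $p_l\xi_l(\sigma)$ and the extra scores. Define
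$$y_{[l,\pm]}=\alpha z_{[l,\pm]}+\tau,\qquad \sum_\sigma y_{[l,\sigma]}=\gamma p_l,\qquad y_e=M\beta.$$
The value $y_{j_0}=4\varepsilon+O(\beta)$ makes the totals of $x$ and $y$ equal. We have $y>\alpha z$, because $\gamma>\alpha$ and $\alpha(M+3)<M$.

The primed data $\xi'_l,y',z'$ and the primed extra scores are the mirror images, obtained by exchanging $+$ with $-$ and $b$ with $b'$. Since $y-\alpha z$ is mirror-invariant, $y-y'=\alpha(z-z')$.

The heights are as follows.

- For $k\notin\{b,b'\}$, the tops are $d$ and $e$. The height is $0$ at $j_0$, $2l-1$ on $B_l$, $2l$ at $[l,\sigma]$, and $2L+1$ at $b,b',d^*$.
- For $k\in\{b,b'\}$, the tops are $d^*$ and $e$. All other objects have height 0, and all other relations have height 1.

These heights do not depend on the labels of the objects. Lemma 1 gives tables $K,G$. With these tables fixed, the closure is a function of the scores alone. Lemma 2 then gives $x,x'$ and the labels, and so fixes $C,C',D,D'$. Class masses differ from their nominal values by at most $n\kappa$. Each estimate below has a mirror version with the same proof.

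Steps 2–4 prove the following claim.

> For all vectors $\Delta,\Delta^*$ of sum zero with $\|\Delta-(x-x')\|\le\rho$ and $\|\Delta^*-(y-y')\|\le\rho$, there is an ascending pair with
> $$\alpha\mathcal O(C-C')=\Delta,\quad \alpha\mathcal R(D-D')=\Delta^*,\quad \alpha\mathcal OC\le x-\rho,\quad \alpha\mathcal RD\le y-\rho.$$

*Step 2: the tensor $\mathcal R$.* The tensor $\mathcal R^\circ$ is ascending and ignores $k$. Hence $\mathcal R^\circ D$ and $\mathcal R^\circ D'$ differ from $z$ and $z'$ by $O(nL\kappa)$, and both vanish at $j_0$.

We have $|\Delta^*_{j_0}|\le\rho$. Suppose $\Delta^*_{j_0}\ge0$; otherwise use $b'$ in place of $b$. The set $E=\{(b,i):i\ne d^*\}$ satisfies
$$(D-D')(E)\ge x_b-x_{d^*}-x'_b\ge(1-\alpha)\beta/4.$$
Diverting the pairs in $E$ to $j_0$ with a suitable probability $O(\rho/\beta)$ makes the $j_0$ coordinate exact.

The remaining discrepancy $u=\Delta^*-\alpha\mathcal R(D-D')$ has sum zero, vanishes at $j_0$, and tends to zero with $\kappa,\rho$. For all $i\in B_1^+$ and all $k$, add $u/[\alpha(x-x')(B_1^+)]$ to the distribution $r_{ik\cdot}$. The denominator is of order $\varepsilon^2$, and these distributions give at least $\tau/(2n)$ to every relation other than $j_0$. So they stay nonnegative.

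The result is ascending and has the exact difference $\Delta^*$. The required inequality follows from $y>\alpha z$, since $\kappa,\rho$ are chosen after $\tau$.

*Step 3: a first approximation to $\mathcal O$.* Mass sent to a class is spread over it in proportion to $x$, or equivalently to $x'$. Let $\pi$ be the normalized restriction of $x$ to $\bigcup_{l\ge2}B_l^0$, so that $\pi(B_l^0)\le2p_l$. Put
$$\theta=\frac{(1-3c)\lambda}{\alpha(\gamma+\alpha-2\alpha\varepsilon)}<1.$$
The ascending tensor $\mathcal O^\circ$ treats $(k,j)$ by the first applicable rule.

1. If $k\in\{b,b'\}$, send it to $d^*$.
2. If $j=j_0$, send it to $\pi$. If $j=e$ or $j=[L,\sigma]$, send it to $d$.
3. Let $j=[l,\sigma]$. If $k$ has a label and exactly one of the labels of $k$ and $j$ is nonzero, send the pair with probability $\theta$ to the class of $B_{l+1}$ with that label. Send everything else to $B_{l+1}^0$.

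Let $f=\alpha\mathcal O^\circ C$ and $f'=\alpha\mathcal O^\circ C'$. By Lemma 2(b),
$$f(B_{l+1}^\pm)=\alpha\theta\sum_{h=1}^L\Bigl(\xi_h(\pm)\,C(B_h\times[l,0])+\xi_h(0)\,C(B_h\times[l,\pm])\Bigr)+o(1).$$
Up to $o(1)$, the column sums of $C$ at $[l,+]$, $[l,-]$ and $[l,0]$ are $\alpha\varepsilon p_l$, $\alpha\delta_l\varepsilon p_l$ and $(\gamma-\alpha\varepsilon(1+\delta_l))p_l$. Therefore

$$f(B_{l+1}^+)\le(1-3c)\varepsilon p_{l+1}+o(1),\qquad f(B_{l+1}^-)\le(1-3c)\delta_1\varepsilon p_{l+1}+o(1). \tag{5}$$

Using $\gamma\le\lambda$ and $y_{j_0}\le5\varepsilon$, we also have
$$f(B_{l+1}^0)\le\alpha(1+10\varepsilon)p_{l+1},\qquad f_{d^*}=\alpha(1+\delta)\beta,\qquad f_d\le\alpha(M+1)\beta.$$
On $B_1\cup\{b,b'\}$ the vector $f$ vanishes. Comparison with the scores gives

$$f\le(1-c)x,\qquad f'\le(1-c)x'. \tag{6}$$

We next show that

$$\sum_{i\notin B_1}\bigl|(x_i-x'_i)-(f_i-f'_i)\bigr|=O(c). \tag{7}$$

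The four vectors are proportional within each class, so we may work with class totals. The extras have total score $O(\beta)$. Hence the first bound in (5) is an equality up to errors whose sum over $l$ is $O(\delta+\beta)+o(1)$. Also, $x'$ and $f'$ give total mass $O(\delta)$ to the $+$ classes. These classes thus contribute $O(c)$ to (7), and by symmetry so do the $-$ classes.

The block totals of $x$ and $x'$ agree. Those of $f$ and $f'$ agree except for pairs governed by rule 1, which have total mass $O(\beta)$. So the $0$ classes contribute $O(c)$ as well. The extras contribute $O(\beta)$ by (6). This proves (7).

*Step 4: two corrections.* We use the following move. Suppose that all pairs in two disjoint sets $E_+,E_-$ are sent to a common distribution $\pi_0$, and that for some $\omega<1$,
$$C'(E_+)\le\omega C(E_+),\qquad C(E_-)\le\omega C'(E_-).$$
Let a vector $u$ have positive and negative parts $u^\pm$ with $\|u^\pm\|\le\alpha|(C-C')(E_\pm)|$. On $E_\pm$, replace $\pi_0$ by the probability vector
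$$\pi_0+\frac{u^\pm-\|u^\pm\|\pi_0}{\alpha|(C-C')(E_\pm)|}.$$
This adds $u-(\sum_iu_i)\pi_0$ to $\alpha\mathcal O(C-C')$. If $u_i\ge0$, it raises $(\alpha\mathcal OC')_i$ by at most $u_i\omega/(1-\omega)$. If $u_i\le0$, it raises $(\alpha\mathcal OC)_i$ by at most $|u_i|\omega/(1-\omega)$.

*First correction.* Take $E_\pm=\bigcup_lB_l^\pm\times j_0$ and $\pi_0=\pi$. Let $u$ equal $\Delta$ on $B_1$ and zero elsewhere. By Lemma 2(b),
$$C(E_+)=4\varepsilon^2+O(\beta)+o(1),\qquad C'(E_+)\le\delta\varepsilon(y_{j_0}+cp_1)+o(1).$$
As $p_1=\varepsilon$, we may take $\omega=(1+c/2)\delta$. The move is allowed because $\|u^\pm\|\le\varepsilon^2+o(1)+\rho$.

On $B_1$, both $x_i/x'_i$ and its inverse are at most $\Lambda=1/((1+3c/4)\delta)$, and $\Lambda\omega<1$. So for $i\in B_1$ with $u_i\ge0$, the move gives
$$(\alpha\mathcal OC')_i\le\bigl((\Lambda-1)x'_i+\rho\bigr)\frac{\omega}{1-\omega}\le\Lambda\omega x'_i+\rho\le x'_i-2\rho.$$
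The difference is now exact on $B_1$. Outside $B_1$ the two flows have only decreased, and their difference has changed by at most $\rho$ in norm.

*Second correction.* Let $u$ be the remaining discrepancy. It has sum zero, vanishes on $B_1$, and has norm $O(c)$ by (7). Take $E_\pm=\bigcup_lB_l^\pm\times[1,\pm]$. Rule 3 sends these pairs to $B_2^0$, and
$$C(E_+)=\alpha\varepsilon^3+O(\beta)+o(1),\qquad C'(E_+)\le\alpha\delta_1^2\varepsilon^3+o(1).$$
So the move is allowed for small $c$, with $\omega=O(\delta^2)$. It does not affect $B_1$. For $i\notin B_1$ with $u_i\ge0$, (6) gives $u_i\le x_i+\rho\le2x'_i/\delta+\rho$. After the move, therefore,
$$(\alpha\mathcal OC')_i\le(1-c+O(\delta))x'_i+\rho\le x'_i-2\rho.$$

Both corrections keep the tensor ascending, and now $\alpha\mathcal O(C-C')=\Delta$. Every $i$ satisfies either $(\alpha\mathcal OC')_i\le x'_i-2\rho$ or its mirror version $(\alpha\mathcal OC)_i\le x_i-2\rho$. Since $|\Delta_i-(x_i-x'_i)|\le\rho$, either one implies $(\alpha\mathcal OC)_i\le x_i-\rho$. This proves the claim.

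*Step 5: exact realization by data.* Let $\mathcal F$ be the set of positive tensors with tables $K,G$ that satisfy the two inequalities in (4). For fixed tables, $\mathcal O$ and $\mathcal R$ are linear in $\mathcal A$, and the four couplings do not depend on $\mathcal A$. So $\mathcal F$ is convex, and
$$\Phi(\mathcal A)=\bigl(\alpha\mathcal O(C-C'),\ \alpha\mathcal R(D-D')\bigr)$$
is linear, with values in the space of pairs of vectors of sum zero.

In this space, consider the Euclidean ball of radius $\rho'=\rho/\sqrt{m+n}$ about $z_0=(x-x',y-y')$. By the claim and Lemma 1, for small $\eta$ each of its points is within $\rho'/2$ of $\Phi(\mathcal F)$.

If $z_0\notin\Phi(\mathcal F)$, some unit vector $u$ satisfies $\langle u,\Phi(\mathcal A)-z_0\rangle\le0$ on $\mathcal F$. Then $z_0+\rho'u$ is at distance at least $\rho'$ from $\Phi(\mathcal F)$, a contradiction. Hence some positive tensor satisfies (4). □

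For consistent closures the failure begins earlier, and one data set defeats them all.

**THEOREM 3.** *Let $1/2<\alpha<1$. There are positive $\mathcal A,v,w$ for which (2) has at least two solutions under every consistent closure.*

PROOF. Let the objects and the relations each consist of the pairs $(l,\sigma)$ with $0\le l\le L$ and $\sigma\in\Sigma$, together with a top of level $L+1$ and label $0$. For every $k$, heights equal levels. Each table from Lemma 1 then has identical rows. By (3) with a single type, every consistent closure equals the product closure on these tables.

Let $\sigma\star\sigma'$ be the sign of $\sigma+\sigma'$. The tensor $\mathcal O$ sends $(k,j)$ one level above $j$, and $\mathcal R$ sends $(k,i)$ one level above $i$. In both cases the new label is the $\star$-product of the two input labels. When $j$, respectively $i$, has level at least $L$, the pair goes to the top instead. This pair of tensors is ascending. Let $v,w$ be the point masses at $(0,0)$.

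Choose $\bar\alpha\in(\alpha,1)$ and put $u=\frac34(2-1/\alpha)$. Then $\alpha(2u-u^2)>u$ and $2\alpha(1-u)<1$. Fix a small $s\in(0,u)$. Let $U_+$ be the compact convex set of pairs in which both $x$ and $y$ have

- mass at most $\bar\alpha^l$ on levels $\ge l$, for $1\le l\le L+1$;
- mass at least $u$ on label $+$, and at most $s$ on label $-$.

Apply the right side of (2), with product couplings, to a point of $U_+$. In each new vector, levels $\ge l$ have mass at most $\alpha\bar\alpha^{l-1}<\bar\alpha^l$. Label $-$ has mass at most $2\alpha(1-u)s<s$. Label $+$ has mass at least $\alpha(2u-u^2)-2s-\bar\alpha^L$, which exceeds $u$ for small $s$ and large $L$.

These strict inequalities persist when we pass to a nearby positive data tensor by Lemma 1, and to nearby positive $v,w$. Brouwer's theorem gives a solution in $U_+$. It gives another in the disjoint mirror set $U_-$. □

We turn to the undamped equations of [13]. First, no formula in the marginals alone can replace the product form successfully.

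**THEOREM 4.** *Let $\alpha=1$. For every oblivious closure there is a positive tensor with two relations for which (2) has at least two solutions.*

PROOF. Call the relations $+$ and $-$, and let $y=(2/3,1/3)$ and $y'=(1/3,2/3)$. Let the kernel $P$ send a label $\sigma$ and a relation $j$ to $\sigma\star j$ with probability $1-t$, and otherwise to a uniformly random label. Let $\xi,\xi'$ be the probability vectors with
$$P(\xi\otimes y)=\xi,\qquad P(\xi'\otimes y')=\xi'.$$
At $t=0$, in the order $+,0,-$, they are $(4,2,1)/7$ and $(1,2,4)/7$. The vector $q=(8/9,1/2,1/9)$ then gives $(q\cdot\xi,\,q\cdot\xi')=z_0$, where $z_0=(2/3,1/3)$.

Fix a small $t>0$. By continuity and linear independence, there are a closed disc $Z$ about $z_0$ and an affine map $q:Z\to(0,1)^3$ with $(q(z)\cdot\xi,\,q(z)\cdot\xi')=z$.

Apply Lemma 2 with one block, no extras and small $\kappa$. This fixes $x\ne x'$ and, as the closure is oblivious, all four couplings. Let bars denote sums over classes. Then $\bar x,\bar x',\bar C,\bar C'$ are close to $\xi,\xi',\xi\otimes y,\xi'\otimes y'$.

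The last two matrices are linearly independent, so there are uniformly bounded linear functionals $\ell,\ell'$ dual to $\bar C,\bar C'$. For small $\kappa$, the kernel
$$\tilde P=P+(\bar x-P\bar C)\,\ell+(\bar x'-P\bar C')\,\ell'$$
is stochastic with entries at least $t/4$. It maps $\bar C$ to $\bar x$ and $\bar C'$ to $\bar x'$. Let $\mathcal O$ choose a class by $\tilde P$, and then an object of that class in proportion to $x$. Then $\mathcal OC=x$ and $\mathcal OC'=x'$.

Put $a_{ikj}=K_{kj}o_{ikj}$, where $K$ depends on $z\in Z$ as follows. Arrange the objects of class $\sigma$ as consecutive subintervals of $[0,1]$, of lengths $x_k/\bar x_\sigma=x'_k/\bar x'_\sigma$. Let $K_{k+}$ be the fraction of the interval of $k$ lying below $q_\sigma(z)$, truncated to $[\kappa,1-\kappa]$. Let $K_{k-}=1-K_{k+}$.

Apart from at most three objects, each of score at most $\kappa$, we have $K_{k+}\in\{\kappa,1-\kappa\}$. For such $k$ and all $i$, the entry $r_{ik+}$ is within $O(\kappa/t)$ of 0 or 1, respectively. Hence the continuous map
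$$\Psi(z)=\bigl((\mathcal RD)_+,\ (\mathcal RD')_+\bigr)$$
satisfies $\Psi(z)=z+O(\kappa/t)$ uniformly on $Z$. For small $\kappa$, the map $z\mapsto z_0+z-\Psi(z)$ sends $Z$ into itself. At a fixed point, $\mathcal RD=y$ and $\mathcal RD'=y'$. □

The entropic closure escapes Theorem 4 by using the tables, but it returns the aggregated PageRank. To show that this is forced, we need an approximation lemma.

**LEMMA 3.** *Fix $\eta>0$. The finite products*
$$c\prod_{l=1}^h\frac{1+s_lg}{1+s'_lg},\qquad c>0,\quad s_l,s'_l\in[0,\eta],$$
*are uniformly dense among the positive continuous functions of $g\in[0,1]$.*

PROOF. Their logarithms form an additive group that contains the constants. For $s\in(0,\eta)$ and real $t$, its closure contains
$$\lim_{N\to\infty}N\log\frac{1+(s+t/N)g}{1+sg}=\frac{tg}{1+sg}.$$
So the closure contains the closed linear span of these functions and the constants. Differentiating repeatedly in $s$ and letting $s\to0$ gives every power of $g$. The Weierstrass theorem completes the proof. □

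**THEOREM 5.** *Let $\alpha=1$, and let the closure be consistent and continuous. Consider the identity*

$$\Gamma(x,xK;K)=\operatorname{diag}(x)K\quad\text{for all positive }x\text{ and }K. \tag{8}$$

*(a) If (8) holds, the aggregated PageRank is a solution for every positive tensor.*

*(b) If (8) fails, there is an $n$ with the following property. Take any $\eta>0$ and any finitely many ordered lists, each of $M$ distinct names. There is a positive tensor with $n$ relations, whose objects include all the names, such that each list is the ordered top $M$ of some solution. Moreover, $o_{ikj}\le(1+\eta)o_{ikj'}$ for all $i,k,j,j'$.*

*In particular, if the closure is well-posed, its solution is always the aggregated PageRank.*

PROOF. (a) If $x=xG$ and $y=xK$, then (8) gives $C=\operatorname{diag}(x)K$ and $D=\operatorname{diag}(x)G$. So (2) holds.

(b) Suppose that (8) fails for a matrix $\bar K$ with $n$ columns, and call its row indices types. For a positive distribution $u$ on types, put
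$$Q(u,y)=\operatorname{diag}(u)^{-1}\Gamma(u,y;\bar K).$$
If $Q(u,u\bar K)$ were a constant matrix $Q$, the column sums would give $uQ=u\bar K$ for all $u$. Then $Q=\bar K$, contrary to the choice of $\bar K$.

Hence some entry $F(u,y)=Q(u,y)_{k^*j^*}\in[0,1]$ is nonconstant along $y=u\bar K$. By continuity it takes infinitely many values there. For each list $s$, choose $u^s$ so that the numbers $g^s=F(u^s,u^s\bar K)$ are distinct.

Take disjoint closed intervals $J_s$ that are neighborhoods of the $g^s$ in $[0,1]$. Choose $\rho>0$ so that probability vectors with $\|u-u^s\|\le\rho$ and $\|y-u^s\bar K\|\le2\rho$ are positive and satisfy $F(u,y)\in J_s$. We may assume $\eta\le\rho$.

*Target scores.* Give all named objects the first type, and add many unnamed objects of every type. Call all these objects *leaves*. There are positive probability vectors $x^s$ on the leaves with type totals $u^s$ and with list $s$ strictly on top. Indeed, give the named objects small scores in the required order, and spread the rest of each type thinly over its unnamed objects. Choose a continuous path $z(g)$ of positive probability vectors that equals $x^s$ on $J_s$.

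*A chain that follows the targets.* Approximate each coordinate of $z(g)$ by a product from Lemma 3. Join a common root to the corresponding leaf by a path of $h+1$ edges through new vertices. On edge $l\le h$, use the outward rate $1+s_lg$ and the inward rate $1+s'_lg$. On the last edge, use the outward rate $Bc$ and the inward rate 1.

By detailed balance on this tree, the stationary mass of the leaf relative to the root is $B$ times the product. As $B\to\infty$, the mass outside the leaves tends to zero uniformly in $g$.

Scale all rates by a common factor so that the total leaving any vertex is at most $1/2$ for all $g$, and add self-loops. Then mix in a sufficiently small multiple of the uniform transition matrix. We obtain positive stochastic matrices $P(g)$ with these properties:

- $P(g)$ is affine in $g$, and its rows at the leaves do not depend on $g$.
- Corresponding entries of $P(0)$ and $P(1)$ are within a factor $1+\eta$.
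- The stationary vector $\pi(g)$ is continuous in $g$. On $J_s$, it is within $\rho$ of $x^s$ (extended by zeros) and has top list $s$.

*The data.* Give every non-leaf the type $k^*$, and let $\varphi$ be the type map. Define
$$o_{ikj}=\begin{cases}P(1)_{ki},&j=j^*,\\ P(0)_{ki},&j\ne j^*,\end{cases}\qquad a_{ikj}=\bar K_{\varphi(k)j}\,o_{ikj}.$$
Then $K_{kj}=\bar K_{\varphi(k)j}$, and consistency gives
$$\mathcal OC=x\,P\bigl(F(\bar x,y)\bigr).$$
Also, $r_{ikj}$ is within a factor $1+\eta$ of $K_{kj}$. Hence $\|\mathcal RD-\bar x\bar K\|\le\eta$ for every coupling $D$ of $x$ with itself.

Consequently the continuous map
$$(g,y)\mapsto\Bigl(F(\bar\pi(g),y),\ \mathcal R\,\Gamma(\pi(g),\pi(g);G)\Bigr)$$
sends the compact convex set $J_s\times\{y:\|y-u^s\bar K\|\le2\rho\}$ into itself, where $y$ ranges over probability vectors. At a fixed point, $(\pi(g),y)$ solves (2) and has top list $s$.

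Finally, two different lists in (b) give two different solutions. A well-posed closure therefore satisfies (8), and (a) identifies its solution. □

## 5. RELATED WORK

The product form also underlies HAR [12], the limiting distributions of Li and Ng [11], and multilinear PageRank [9]. The closest result to ours is that of Gleich, Lim and Yu [9]. For the third-order equation, they prove uniqueness when $\alpha<1/2$ and give an example of non-uniqueness at $\alpha=0.99$. Chang and Zhang [5] give positive transition tensors with several stationary vectors. Fasino and Tudisco [7] obtain sufficient conditions for uniqueness from ergodicity coefficients. These works keep the product form fixed, whereas Theorems 2–5 quantify over closures and require $\mathcal O$ and $\mathcal R$ to come from one tensor.

Akian, Gaubert and Ninove [1] find multiple equilibria in a particular model of self-validating web rankings. Spurious equilibria of particular moment closures are known in chemical kinetics [15]. Tudisco, Arrigo and Gautier [17] obtain unique node and layer scores by inserting exponents into eigenvector equations. Their model is not of the form (2), so our results do not apply to it.

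PageRank has axiomatic characterizations for a single graph [2, 18]. In Theorem 5, the assumptions concern only the closure, and it is uniqueness that forces the relations to be merged. Identity (8) is Jeffrey's updating rule [10].

Several ideas in the proofs have earlier sources. Seeking one kernel that carries a pair of distributions to another pair, as in (4), is the setting of Blackwell's comparison of experiments [4]. Nearly scale-invariant priors, as in Lemma 2, are used to conceal information in the game of googol [8]. The operation $\star$ is a version of the approximate majority rule [3].

## 6. CONCLUDING REMARKS

We have determined the damping factors at which a closure can guarantee a unique co-ranking. Without damping, a continuous consistent closure can do so only by returning the aggregated PageRank. Several questions remain.

(i) The results are worst-case statements, and the constructed tensors can be large and badly scaled. They are compatible with the uniqueness observed in the experiments of [13]. It would be useful to know the thresholds for a fixed size, or for symmetric relations.

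(ii) In Theorem 2, the teleportation vectors are part of the construction. We do not know the threshold over all closures when these vectors must be uniform.

(iii) Theorem 5 assumes consistency and continuity. We have not classified the well-posed undamped closures without these assumptions.

(iv) The same classification problem can be posed for HAR and for the $(p,q)$th order equations suggested in [13].
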